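# A dual ascent procedure with near-optimal cost sharing for the generalized set partitioning problem with convexity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan et al. (2019) construct a feasible dual solution of the generalized set partitioning problem with convexity constraints by dividing each reduced cost equally among the rows of its column. Their theorem requires a 0–1 coverage matrix. We extend it to real matrices and replace the equal division by a nearly best one.

Suppose that the columns are listed explicitly and that the multipliers give a finite classical Lagrangian bound. For fixed $\varepsilon$ and $\theta$, logarithmically many linear-time sweeps produce a dual solution whose value is at least the bound of Pan et al. Its gain over the classical bound is at least $1-\varepsilon$ times that of any division with negative weight at most $\theta$ per column. The best such gain exceeds theirs by a factor of up to $(1+\theta)d$, where $d$ is the largest number of nonzeros in a column, and this factor is asymptotically attained.

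For integer data we prove the same guarantee with binary subproblems, using one cut per subproblem. This bound can exceed the linear programming optimum. It takes nearly linear time when the coefficients are bounded and the nonzero reduced costs and penalties have polynomially bounded ratios.

*Keywords:* dual ascent, Lagrangian relaxation, cost sharing, multiplicative weights, generalized set partitioning

## 1. Introduction

Many master problems in column generation select one column from each of several blocks, so that the selected columns meet a demand as closely as possible. Let $M$ index $m$ coverage rows, and let $n$ columns be partitioned into $p$ nonempty blocks $N_k$, $k\in K$. The generalized set partitioning problem with convexity constraints is

$$
\begin{aligned}
(IP)\qquad \min\quad & c^\top x+\underline c^\top z+\overline c^\top t && (1)\\
\text{s.t.}\quad & Ax+z-t=b && (2)\\
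& \textstyle\sum_{j\in N_k}x_j=1\qquad \forall k\in K && (3)\\
& x\in\{0,1\}^n,\quad z,t\ge 0. && (4)
\end{aligned}
$$

The variables $z$ and $t$ measure under and over coverage, and the penalties satisfy $-\overline c\le\underline c$.

Pan et al. (2019) study the linear relaxation for a 0–1 matrix $A$ and a positive integer vector $b$. Given multipliers for (2) and (3), they divide the reduced cost of each column equally among its rows and solve one subproblem per row. This gives a bound $z_{LRP}$ that is at least the classical Lagrangian bound $z_{LR}$. Their Theorem 1 turns the subproblem solutions into a feasible dual solution of value $z_D\ge z_{LRP}$. They leave general integer coefficients open, with cutting planes as the motivation.

We remove the restriction on the matrix and strengthen the conclusion. Let $z_\theta$ be the best bound over all divisions in which the weights of each column sum to one and their negative parts sum to at most $\theta$. Already $z_0$ dominates every nonnegative weighting rule at the given multipliers. Let $\nu$ be the size of the constraint matrix in sparse form. Whenever $z_{LR}$ is finite, we prove the following.

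- For every real matrix, a feasible dual solution with
$$z_D\ \ge\ \max\{z_{LRP},\ z_{LR}+(1-\varepsilon)(z_\theta-z_{LR})\}$$
can be computed in $O(\nu\log\nu)$ operations for fixed $\theta$ and $\varepsilon$ (Theorem 1). On 0–1 instances, the ratio of $z_\theta-z_{LR}$ to $z_{LRP}-z_{LR}$ can approach $(1+\theta)d$, where $d$ is the largest number of nonzeros in a column (Proposition 1).
- For integer matrices, the theorem of Pan et al. is false if the subproblems are kept binary, because their bound can then exceed the linear programming optimum (Proposition 2). One cut per subproblem restores it, and the weights can again be nearly optimized (Theorem 2). For fixed $\theta$ and $\varepsilon$, the time is nearly linear in $\nu$, and polynomial in the largest coefficient and in the logarithm of the range of the reduced costs and penalties.

As in the theorem of Pan et al., all bounds refer to the listed columns.

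Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 develops the procedure, and Section 5 treats binary subproblems. Section 6 contains examples and an application, and Section 7 concludes.

## 2. Literature review

*Dual ascent for set partitioning.* The construction of Pan et al. (2019) extends those of Boschetti et al. (2008) and Baldacci et al. (2008), which split costs in proportion to positive row parameters. Baldacci et al. (2011) use this approach with non-elementary routes, where coefficients can exceed one but the customer rows have unit right hand sides. Lemma 1 below follows the pattern of these results. As far as we know, they give no running time guarantee for approaching the best division.

*Lagrangian decomposition.* Giving each row its own copy of the variables is the decomposition of Guignard & Kim (1987). Message passing methods improve the division by local steps (Swoboda et al., 2017; Lange & Swoboda, 2021; Abbas & Swoboda, 2022), but may stop at suboptimal points. In automated planning, choosing the best division is called optimal cost partitioning (Katz & Domshlak, 2010), and Pommerening et al. (2015) showed the benefit of negative shares.

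*Multiplicative weights.* Our price updates belong to the family of Plotkin et al. (1995) and Garg & Könemann (2007). Visiting the subproblems in turn and updating prices after each visit is the scheme used for resource sharing by Müller et al. (2011). Rising and falling prices are combined by Young (2001, 2014) for mixed packing and covering.

In special cases, such as Corollary 1(b), our task reduces to a packing linear program. Nearly linear algorithms are then known, with a better dependence on $\varepsilon$ if randomization is allowed (Allen-Zhu & Orecchia, 2019). In general, solvers that permit a small relative violation of the constraints do not directly give our guarantee. If a row demands 1000 units and 999 are free, such a violation removes its entire gain.

Covering with exact upper bounds is treated by Fleischer (2004). Chekuri & Quanrud (2019) handle the knapsack cover relaxation in nearly linear time. Our results also allow signed coefficients, signed weights and, for small coefficients, the full convex hull of each row.

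*Exact methods.* The linear relaxation can be solved in almost linear time when $m$ is fixed (Cslovjecsek et al., 2021). A recent preprint (arXiv:2612.15390) gives a strongly polynomial bound for general linear programs. These bounds are far from linear in $\nu$ when there are many rows, and we do not use them.

## 3. Problem description

The data $A$, $b$, $c$, $\underline c$ and $\overline c$ are real unless stated otherwise. We write $(RMP)$ for the linear relaxation of $(IP)$ and $a_j$ for column $j$ of $A$. The dual of $(RMP)$ is

$$
(D)\qquad z_D^*=\max\Big\{b^\top u+\sum_{k\in K}v_k:\ a_j^\top u+v_k\le c_j\ \ (k\in K,\ j\in N_k),\ \ -\overline c\le u\le\underline c\Big\}. \tag{5}
$$

The value of a feasible solution of $(D)$ is denoted by $z_D$.

We treat the two kinds of rows together. Let $H$ be the disjoint union of $M$ and $K$. For $k\in K$, put $b_k=1$, and let $a_{kj}$ be 1 for $j\in N_k$ and 0 otherwise. The support of row $h\in H$ is $S_h=\{j:a_{hj}\ne0\}$. Column $j$ lies in $d_j\ge1$ supports, and we set
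$$d=\max_j d_j,\qquad \nu=m+\sum_j d_j .$$
Running times count arithmetic operations and comparisons, and in Section 5 also square roots. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

Fix multipliers $\lambda\in\mathbb R^M$ and $\mu\in\mathbb R^K$. The reduced costs and reduced penalties are
$$r_j=c_j-a_j^\top\lambda-\mu_k\quad(j\in N_k),\qquad \underline c_i(\lambda)=\underline c_i-\lambda_i,\qquad \overline c_i(\lambda)=\overline c_i+\lambda_i .$$
Let $C=b^\top\lambda+\sum_k\mu_k$. We call the multipliers *admissible* if $-\overline c\le\lambda\le\underline c$. The classical Lagrangian bound is then
$$z_{LR}=C+\sum_j\min\{r_j,0\}. \tag{6}$$
For all other multipliers it is $-\infty$.

## 4. A dual ascent procedure

### 4.1. Reformulation

A *weighting* assigns a real number $w_{hj}$ to each pair with $j\in S_h$, so that $\sum_h w_{hj}=1$ for every $j$. It is a *$\theta$-weighting* if also $\sum_h w_{hj}^-\le\theta$ for every $j$. The *equal weighting* is $w_{hj}=1/d_j$.

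Each row $h$ receives a copy $y^h_j$ of $x_j$, and we substitute $x_j=\sum_h w_{hj}y^h_j$. After dualizing (2) and (3), we require each copy to satisfy its own row.

### 4.2. Lagrangian relaxation

For a cost vector $\omega\in\mathbb R^{S_h}$, the subproblem of row $h$ is
$$
\varphi_h(\omega)=\min\Big\{\omega^\top y+\underline c_h(\lambda)z+\overline c_h(\lambda)t:\ \sum_{j\in S_h}a_{hj}y_j+z-t=b_h,\ y\in[0,1]^{S_h},\ z,t\ge0\Big\}. \tag{7}
$$
For $h\in K$, the variables $z$ and $t$ are omitted. The minimum is finite because $\underline c+\overline c\ge0$. The bound of a weighting is
$$
z(w)=C+\sum_{h\in H}\varphi_h\big((w_{hj}r_j)_{j\in S_h}\big). \tag{8}
$$

Let $z_{LRP}$ be the bound of the equal weighting, and let $z_\theta$ be the maximum of $z(w)$ over all $\theta$-weightings. If $A$ is 0–1 and $b$ is integer, problem (7) has a binary optimal solution, so $z_{LRP}$ is exactly the bound of Pan et al.

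Linear programming duality gives
$$
\varphi_h(\omega)=\max_{\delta\in I_h}\Big\{b_h\delta-\sum_{j\in S_h}(a_{hj}\delta-\omega_j)^+\Big\}, \tag{9}
$$
where $I_h=[-\overline c_h(\lambda),\underline c_h(\lambda)]$ for $h\in M$ and $I_h=\mathbb R$ for $h\in K$.

A sum of $q$ concave piecewise linear functions of one variable, each with boundedly many pieces, can be maximized over an interval in $O(q)$ operations. One evaluates the slopes at the median breakpoint, discards the side that is not needed, and adds up the terms that have become linear. This is the method of Balas & Zemel (1980) for the continuous knapsack problem.

**Lemma 1.** *Let $\lambda,\mu$ be arbitrary and let $w$ be any weighting. Let $\delta_h$ attain the maximum in (9) for $\omega_j=w_{hj}r_j$. Then*
$$
u_i=\lambda_i+\delta_i\quad(i\in M),\qquad v_k=\min_{j\in N_k}(c_j-a_j^\top u)\quad(k\in K) \tag{10}
$$
*is feasible for $(D)$ and has value $z_D\ge z(w)$. It can be computed in $O(\nu)$ operations.*

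**Proof.** Feasibility follows from $\delta_i\in I_i$ and the definition of $v$. Put
$$e_j=\sum_{h:\,j\in S_h}(a_{hj}\delta_h-w_{hj}r_j)^+\ge0 .$$
The weights of column $j$ sum to one, so $\sum_{h\in H}a_{hj}\delta_h-r_j\le e_j$. For $j\in N_k$, this reads $c_j-a_j^\top u\ge\mu_k+\delta_k-e_j$. Hence $v_k\ge\mu_k+\delta_k-\sum_{j\in N_k}e_j$, and
$$z_D\ge C+\sum_{h\in H}b_h\delta_h-\sum_j e_j=z(w)$$
by (8) and (9). Each $\delta_h$ takes $O(|S_h|+1)$ operations. □

With equal weights, Lemma 1 extends the theorem of Pan et al. to real data. In their setting their vector $u$ is one of the choices in (10), and our $v$ is the largest feasible vector for that $u$.

It remains to choose the weights. From now on the multipliers are admissible. Let $\sigma_j=|r_j|$, and let $x^0_j$ be 1 if $r_j<0$ and 0 otherwise. Define the *gain* of row $h$ by
$$
\gamma_h(\pi)=\min\Big\{\sum_{j\in S_h}\pi_j|y_j-x^0_j|+\underline c_h(\lambda)z+\overline c_h(\lambda)t\Big\},\qquad \pi\in\mathbb R^{S_h}, \tag{11}
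$$
where the minimum is over the feasible set of (7). Put $\Gamma=z_{LRP}-z_{LR}$ and $\Gamma_\theta=z_\theta-z_{LR}$.

**Lemma 2.** *For admissible multipliers the following hold.*

*(i) Every weighting satisfies $z(w)=z_{LR}+\sum_h\gamma_h(\pi_h)$, where $\pi_{hj}=w_{hj}\sigma_j$.*

*(ii) Each $\gamma_h$ is concave and nondecreasing, and $\gamma_h(\tau\pi)\ge\tau\gamma_h(\pi)$ for $0\le\tau\le1$.*

*(iii) If $\tau\ge1$ and $\pi_{hj}\le\tau\sigma_j$ for all $h,j$, then $\sum_h\gamma_h(\pi_h)\le\tau d\,\Gamma$.*

*In particular,*
$$0\le\Gamma\le\Gamma_\theta\le(1+\theta)d\,\Gamma. \tag{12}$$

**Proof.** For $y_j\in[0,1]$ we have $r_jy_j=\min\{r_j,0\}+\sigma_j|y_j-x_j^0|$. Substituting this in (8) gives (i).

The function $\gamma_h$ is a minimum of affine functions of $\pi$ with nonnegative coefficients and nonnegative constant terms. It is therefore concave and nondecreasing, with $\gamma_h(0)\ge0$. This gives (ii).

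Under the hypothesis of (iii), $\pi_{hj}/(\tau d)\le\sigma_j/d_j$. Thus
$$\Gamma\ge\sum_h\gamma_h\Big(\frac{\pi_h}{\tau d}\Big)\ge\frac1{\tau d}\sum_h\gamma_h(\pi_h).$$

Finally, the equal weighting is nonnegative, and every entry of a $\theta$-weighting is at most $1+\theta$. This proves (12). □

### 4.3. A sweep method for the weights

Each column carries two prices. A row pays $\xi_j$ per unit of positive share that it takes from column $j$, and receives $\zeta_j$ per unit of negative share. The input includes $\theta\ge0$ and $\varepsilon\in(0,1)$.

**Step 1.** *Initialization.* If $\Gamma=0$, return the equal weighting. Otherwise set
$$\eta=\frac{\varepsilon}{20(1+\theta)},$$
and choose an integer $T=O(\eta^{-2}\log(\nu/\eta))$ with $\eta^2T\ge\ln(4\nu^2T)$. Choose caps $\kappa_j$ with
$$(1+\theta)\sigma_j\le\kappa_j\le2(1+\theta)\sigma_j .$$
If $\sigma_j>0$, set $\xi_j=\zeta_j=\Gamma/(2n\kappa_j)$. If $\sigma_j=0$, both prices are zero and are never updated.

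**Step 2.** *Sweep.* For each row $h$ in turn, perform Steps 2a and 2b.

**Step 2a.** Find $\alpha_h,\beta_h$ in the box $\prod_{j\in S_h}[0,\kappa_j]$ such that, for all $\alpha',\beta'$ in that box,
$$
\gamma_h(\alpha_h-\beta_h)-\xi^\top\alpha_h+\zeta^\top\beta_h\ \ge\ \gamma_h(\alpha'-\beta')-(1+\eta)\xi^\top\alpha'+(1-\eta)\zeta^\top\beta'-\eta\Gamma\frac{|S_h|}{\nu}. \tag{13}
$$
An exact maximizer of the left hand side qualifies. The tolerance is needed only in Section 5.

**Step 2b.** For $j\in S_h$, multiply $\xi_j$ by $1+\eta\alpha_{hj}/\kappa_j$ and $\zeta_j$ by $1-\eta\beta_{hj}/\kappa_j$.

**Step 3.** *End of the sweep.* For every column, set
$$\xi_j:=\xi_j\Big(1-\frac{\eta(1+\eta)(1+\theta)\sigma_j}{\kappa_j}\Big),\qquad \zeta_j:=\zeta_j\Big(1+\frac{\eta(1-\eta)\theta\sigma_j}{\kappa_j}\Big).$$
Return to Step 2 until $T$ sweeps have been made.

**Step 4.** *Output.* Let $\pi_h$ be the average of $\alpha_h-\beta_h$ over the sweeps, divided by $1+0.6\varepsilon$. For each column $j$, add $\sigma_j-\sum_h\pi_{hj}$ to one of its entries. Return $w_{hj}=\pi_{hj}/\sigma_j$, using equal weights where $\sigma_j=0$.

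The output is a weighting. Its negative parts may sum to more than $\theta$, which Lemma 1 allows.

**Lemma 3.** *The returned weighting satisfies $z(w)\ge z_{LR}+(1-\varepsilon)\Gamma_\theta$.*

**Proof.** If $\Gamma=0$, the claim follows from (12). Assume $\Gamma>0$, and let $\pi^*_{hj}=w^*_{hj}\sigma_j$ for an optimal $\theta$-weighting $w^*$. Split $\pi^*$ into its positive and negative parts, and in one row of each column add a common nonnegative amount to both. In this way we can write $\pi^*=\alpha^*-\beta^*$ with $\alpha^*,\beta^*\ge0$ and
$$\sum_h\alpha^*_{hj}=(1+\theta)\sigma_j,\qquad \sum_h\beta^*_{hj}=\theta\sigma_j .$$
In particular, $\alpha^*_h$ and $\beta^*_h$ lie in the box of Step 2a.

*The average gain.* Consider the potential $W=\sum_j\kappa_j(\xi_j+\zeta_j)$. Let $W_\ell$ be its value after Step 3 of sweep $\ell$, so that $W_0\le\Gamma$ and $W_\ell\ge0$. Let $V_\ell=\sum_h\gamma_h(\alpha_h-\beta_h)$ be the total gain in sweep $\ell$.

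Fix a sweep, and let $\xi^e,\zeta^e$ be the prices just before Step 3. Throughout Step 2 we have $\xi\le\xi^e$ and $\zeta\ge\zeta^e$. The visit to row $h$ changes $W$ by $\eta(\xi^\top\alpha_h-\zeta^\top\beta_h)$, where the prices are those of Step 2a. By (13), this is at most $\eta$ times
$$\gamma_h(\alpha_h-\beta_h)-\gamma_h(\pi_h^*)+(1+\eta)(\xi^e)^\top\alpha_h^*-(1-\eta)(\zeta^e)^\top\beta_h^*+\eta\Gamma\frac{|S_h|}\nu .$$
Summed over the rows, the two price terms give
$$\sum_j\sigma_j\big[(1+\eta)(1+\theta)\xi^e_j-(1-\eta)\theta\zeta^e_j\big].$$
Step 3 changes $W$ by exactly $-\eta$ times this sum. Since $\sum_h|S_h|\le\nu$, we obtain
$$W_\ell-W_{\ell-1}\le\eta\,(V_\ell-\Gamma_\theta+\eta\Gamma). \tag{14}$$
Sum over $\ell$, and use $\eta^2T\ge1$ and $\Gamma\le\Gamma_\theta$. This yields
$$\frac1T\sum_{\ell=1}^T V_\ell\ \ge\ \Gamma_\theta-\eta\Gamma-\frac{\Gamma}{\eta T}\ \ge\ (1-2\eta)\Gamma_\theta. \tag{15}$$

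*The average shares.* Lemma 2(iii) gives $V_\ell\le2(1+\theta)d\Gamma$, so $\eta V_\ell\le d\Gamma/10$. By (14),
$$W_\ell\le2Td\,\Gamma\qquad(0\le\ell\le T). \tag{16}$$
Fix $j$ with $\sigma_j>0$. By (16), each of its final prices is at most $4ndT\le e^{\eta^2T}$ times the initial one.

Let $\bar\alpha_j$ and $\bar\beta_j$ be the averages of $\sum_h\alpha_{hj}$ and $\sum_h\beta_{hj}$ over the sweeps. Take logarithms of the update factors, and use $\ln(1+x)\ge x/(1+x)$ for $x>-1$. After multiplying by $\kappa_j/(\eta T)$, we find
$$\frac{\bar\alpha_j}{1+\eta}-\frac{(1+\eta)(1+\theta)\sigma_j}{1-2\eta}\le\eta\kappa_j,\qquad \frac{(1-\eta)\theta\sigma_j}{1+\eta}-\frac{\bar\beta_j}{1-\eta}\le\eta\kappa_j .$$
Since $\eta\le1/20$ and $\kappa_j\le2(1+\theta)\sigma_j$, it follows that
$$\bar\alpha_j\le(1+7\eta)(1+\theta)\sigma_j,\qquad \bar\beta_j\ge\theta\sigma_j-5\eta(1+\theta)\sigma_j .$$
Hence
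$$\bar\alpha_j-\bar\beta_j\le\big(1+12\eta(1+\theta)\big)\sigma_j=(1+0.6\varepsilon)\sigma_j .$$

The amounts added in Step 4 are therefore nonnegative. By Lemma 2(ii) and (15), the final shares satisfy
$$\sum_h\gamma_h(\pi_h)\ge\frac{1-2\eta}{1+0.6\varepsilon}\,\Gamma_\theta\ge(1-\varepsilon)\Gamma_\theta .$$
Lemma 2(i) completes the proof. □

**Theorem 1.** *Let the data be real, let $(\lambda,\mu)$ be admissible, and let $\theta\ge0$ and $0<\varepsilon<1$. A deterministic algorithm computes a feasible solution of $(D)$ with*
$$z_D\ \ge\ \max\{z_{LRP},\ z_{LR}+(1-\varepsilon)(z_\theta-z_{LR})\}$$
*in*
$$O\Big(\nu\,\frac{(1+\theta)^2}{\varepsilon^2}\log\frac{2\nu(1+\theta)}{\varepsilon}\Big)$$
*operations, whatever the magnitudes of the data and multipliers.*

**Proof.** Take $\kappa_j=(1+\theta)\sigma_j$. We show that Step 2a can be performed exactly in $O(|S_h|+1)$ operations.

In the variables $\hat y_j=|y_j-x^0_j|\in[0,1]$, row $h$ has coefficients $\hat a_j=(1-2x_j^0)a_{hj}$ and right hand side $g=b_h-\sum_ja_{hj}x_j^0$. As in (9),
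$$\gamma_h(\pi)=\max_{\delta\in I_h}\Big\{g\delta-\sum_{j\in S_h}(\hat a_j\delta-\pi_j)^+\Big\}.$$
Maximizing the left hand side of (13) thus amounts to maximizing $g\delta-\sum_j\psi_j(\hat a_j\delta)$ over $\delta\in I_h$, where
$$\psi_j(\tau)=\min_{0\le\alpha,\beta\le\kappa_j}\big\{(\tau-\alpha+\beta)^++\xi_j\alpha-\zeta_j\beta\big\}.$$

The function $\psi_j$ is the infimal convolution of $\tau^+$ with a linear function on $[0,\kappa_j]$ and a linear function on $[-\kappa_j,0]$. It is therefore convex and piecewise linear, with breakpoints in $\{-\kappa_j,0,\kappa_j\}$, and it can be constructed in constant time. Median search finds an optimal $\delta$ in linear time. The minimizers in the definition of $\psi_j(\hat a_j\delta)$ then give $\alpha_{hj}$ and $\beta_{hj}$.

Each sweep thus takes $O(\nu)$ operations. Apply Lemma 1 to the returned weighting and to the equal weighting, and keep the better dual solution. Lemma 3 gives the stated value. □

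Corollary 1 of Pan et al. says that $z_{LRP}$ equals $z_D^*$ at the best multipliers. The bound $z_\theta$ is exact under explicit conditions that allow the multipliers to be inexact.

**Corollary 1.** *Let $(\lambda,\mu)$ be admissible and let $(u^*,v^*)$ be optimal for $(D)$. Suppose that one of the following holds:*

*(a) $\sum_{i\in M}|a_{ij}|\,|u_i^*-\lambda_i|+|v_k^*-\mu_k|\le\theta|r_j|$ for all $k\in K$ and $j\in N_k$;*

*(b) $A\ge0$, $\lambda\le u^*$ and $\mu\le v^*$, with any $\theta\ge0$.*

*Then $z_\theta=z_D^*$, and the solution of Theorem 1 satisfies $z_D^*-z_D\le\varepsilon(z_D^*-z_{LR})$.*

**Proof.** Put $\delta=(u^*-\lambda,v^*-\mu)$ and $r_j^*=r_j-\sum_{h\in H}a_{hj}\delta_h$. Dual feasibility gives $r_j^*\ge0$ and $\delta_h\in I_h$. The numbers
$$\omega_{hj}=a_{hj}\delta_h+r_j^*/d_j$$
sum to $r_j$ over the rows of column $j$. By (9), $\varphi_h(\omega_h)\ge b_h\delta_h$, so $C+\sum_h\varphi_h(\omega_h)\ge z_D^*$.

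In case (a), $\sum_h|\omega_{hj}|\le\theta|r_j|+r_j^*\le(1+2\theta)|r_j|$. In case (b), all $\omega_{hj}$ are nonnegative. In both cases $\omega_{hj}=w_{hj}r_j$ for some $\theta$-weighting, so $z_\theta\ge z_D^*$. Lemma 1 gives the reverse inequality. □

Condition (a) holds for some finite $\theta$ whenever no $r_j$ vanishes. Case (b) explains the presence of $\varepsilon$. For $A\ge0$, the multipliers $\lambda=-\overline c$ and $\mu_k=\min_{j\in N_k}(c_j-a_j^\top\underline c)$ always satisfy (b). Attaining $z_0$ exactly would therefore solve $(D)$.

## 5. Binary subproblems

In this section $A$ and $b$ are integer, and $\Delta\ge2$ is an upper bound on all $|a_{ij}|$. We keep the copies binary, as Pan et al. do, and allow a subproblem to contain several rows.

Let $\mathcal G$ partition $H$ into groups of at most $s$ rows, and put $S_G=\bigcup_{h\in G}S_h$. Define $\varphi_G$ as in (7), with all the rows and penalty terms of $G$ and with $y\in\{0,1\}^{S_G}$. Weightings now have one entry $w_{Gj}$ for each $j\in S_G$. Write $z^I(w)$ for the analogue of (8), and $z^I_\theta$ for its maximum over $\theta$-weightings. Let $z^I_{LRP}$ be the bound with single rows, equal weights and binary copies.

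Adding the weights of the rows within a group does not increase their total negative part. Making these rows share one binary copy cannot lower the bound. Hence
$$z^I_\theta\ge z_\theta,\qquad z^I_\theta\ge z^I_{LRP}\ge z_{LRP}.$$

For any weighting, every feasible solution of $(IP)$ satisfies the cuts
$$
\sum_{j\in S_G}w_{Gj}r_jx_j+\sum_{i\in G\cap M}\big(\underline c_i(\lambda)z_i+\overline c_i(\lambda)t_i\big)\ \ge\ \varphi_G\big((w_{Gj}r_j)_{j\in S_G}\big),\qquad G\in\mathcal G. \tag{17}
$$
Add them to $(RMP)$. Give each cut the dual value 1, and give the original rows the values $(\lambda,\mu)$. All dual constraints then hold with equality, and the dual objective is $z^I(w)$.

The difficulty lies in Step 2a, which is now a concave problem in up to $2|S_G|$ variables with no reduction to one variable. We reduce its dimension by symmetry and use two known results.

**(F1)** For fixed $s$, an integer program with $s$ equations, $q$ bounded variables and integer coefficients of absolute value at most $\Delta$ can be solved in $q\,\Delta^{O(1)}$ operations. This is due to Eisenbrand & Weismantel (2020), with the linear relaxation solved in $O(q)$ operations by Megiddo & Tamir (1993).

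**(F2)** Let a concave function on $[0,1]^B$ have values that differ by at most $V$. The ellipsoid method finds a point whose value is within $e$ of the maximum using $O(B^2\log(2+BV/e))$ evaluations of the function and a supergradient. It needs $O(B^2)$ further operations per evaluation (Nemirovski & Yudin, 1983).

Let $\rho$ be the ratio of the largest to the smallest nonzero number among the $|r_j|$, $\underline c_i(\lambda)$ and $\overline c_i(\lambda)$. If they all vanish, put $\rho=1$.

**Theorem 2.** *Fix $s$. Let $A$ and $b$ be integer with $|a_{ij}|\le\Delta$, and let the groups have at most $s$ rows. Let $(\lambda,\mu)$ be admissible, $\theta\ge0$ and $0<\varepsilon<1$. A deterministic algorithm computes one valid inequality for $(IP)$ per group, and a feasible dual solution of $(RMP)$ with these inequalities added, of value at least*
$$\max\{z^I_{LRP},\ z_{LR}+(1-\varepsilon)(z^I_\theta-z_{LR})\}.$$
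*It uses*
$$\nu\Big(\frac{\Delta(1+\theta)\log(2\nu\rho)}{\varepsilon}\Big)^{O(1)}$$
*operations, where the implied constant depends only on $s$.*

**Proof.** Define $\gamma_G$ by (11), using the feasible set and penalty terms of the group. Let $\Gamma$ now be the gain obtained by dividing each $\sigma_j$ equally among the groups that meet column $j$, and let $\Gamma_\theta=z^I_\theta-z_{LR}$. The proofs of Lemmas 2 and 3 do not use convexity of the feasible sets. They therefore hold with groups in place of rows.

For binary $y$, the slacks can be taken to be the positive and negative parts of the residuals. These are integers bounded by $|b_i|+\Delta n$. By (F1), we can evaluate $\gamma_G$ in $(|S_G|+1)\Delta^{O(1)}$ operations. An optimal $y$ also gives the supergradient $(|y_j-x_j^0|)_j$.

If $\Gamma=0$, no sweeps are needed. Assume $\Gamma>0$, and let $\sigma_{\min}$ be the smallest nonzero number in the definition of $\rho$. Some group has an integer optimal solution of positive gain, so $\Gamma\ge\sigma_{\min}/d$. Choose every nonzero cap in the form $(1+\theta)\sigma_{\min}2^l$ with $l\ge0$ an integer. There are then $O(\log(2\rho))$ different caps, and
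$$\kappa_j\le2(1+\theta)\rho d\,\Gamma. \tag{18}$$

*Rounding the prices.* Let $f=\eta\Gamma/(4\nu)$, and consider the grid consisting of 0 and the numbers $f(1+\eta)^l$ for integers $l\ge0$. For $\kappa_j>0$, define $\hat\xi_j$ by rounding $\kappa_j\xi_j$ up to the grid, and $\hat\zeta_j$ by rounding $\kappa_j\zeta_j$ down to it. Then
$$\xi_j\le\hat\xi_j\le(1+\eta)\xi_j+\frac f{\kappa_j},\qquad (1-\eta)\zeta_j-\frac f{\kappa_j}\le\hat\zeta_j\le\zeta_j .$$
The rounded prices are used only inside Step 2a. Put
$$\Psi(\alpha,\beta)=\gamma_G(\alpha-\beta)-\hat\xi^\top\alpha+\hat\zeta^\top\beta .$$

The left hand side of (13) is at least $\Psi(\alpha_G,\beta_G)$. For $\alpha',\beta'$ in the box,
$$\Psi(\alpha',\beta')\ge\gamma_G(\alpha'-\beta')-(1+\eta)\xi^\top\alpha'+(1-\eta)\zeta^\top\beta'-2f|S_G| .$$
Hence any pair whose value is within $2f|S_G|$ of the maximum of $\Psi$ satisfies (13).

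*Reducing the dimension.* Columns with zero cap contribute no variables. Say that two other columns of $S_G$ have the same *type* if they have the same cap, the same rounded prices, and the same signed coefficients $((1-2x_j^0)a_{hj})_{h\in G}$.

Permuting the columns of one type leaves $\Psi$ and the box unchanged. Since $\Psi$ is concave, averaging a maximizer over these permutations gives a maximizer that is constant on each type. We may therefore apply (F2) with two variables per type, scaled to $[0,1]$, and with
$$e=2f|S_G|,\qquad V=\sum_{j\in S_G:\ \kappa_j>0}\kappa_j(2+\hat\xi_j+\hat\zeta_j).$$

*Running time.* This implementation satisfies (13) whatever the current prices are, so (16) holds. During sweep $\ell$ we have $\kappa_j\zeta_j\le W_{\ell-1}$. We also have $\kappa_j\xi_j\le2W_\ell$, because Step 3 multiplies $\xi_j$ by at least $1/2$. All these numbers are at most $4Td\Gamma$, so only $O(\eta^{-1}\log(\nu/\eta))$ grid points occur. The number of types is therefore
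$$O\big((2\Delta+1)^s\log(2\rho)\,\eta^{-2}\log^2(\nu/\eta)\big).$$

By (18) and the price bound, $\log(2+V/e)=O(\log(\nu\rho/\eta))$. Rounding and sorting into types take $O(|S_G|)$ times a polynomial in $1/\eta$ and $\log(2\nu\rho)$. One visit to $G$ thus takes $|S_G|+1$ times a polynomial in $\Delta$, $1/\eta$ and $\log(2\nu\rho)$. Summing over the groups and the $T$ sweeps gives the stated time.

Finally, compare the returned weighting with the one obtained by adding the equal row weights within each group. The latter has bound at least $z^I_{LRP}$. Use the better of the two in (17), and apply Lemma 3. □

Unless P = NP, no algorithm with this guarantee runs in time polynomial in the binary length of the input. To see this, take one coverage row, unit penalties, zero costs and zero multipliers. Let each block consist of an empty column and one item. The returned bound is positive exactly when no subset of the items sums to $b$.

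## 6. Applications

Sections 6.1 and 6.2 use the following family, with $d\ge2$. There are $p$ *private* rows and $d-2$ *shared* rows, all with demand 1. Block $k$ has an empty column of cost 0 and a column of cost 1. The latter has coefficient $a$ in private row $k$ and coefficient 1 in every shared row.

Under coverage costs $1+\theta$ in every row. Over coverage costs $\theta$ in the first shared row and is free elsewhere. The multipliers are zero, so $z_{LR}=0$.

### 6.1. Comparison with equal weights

**Proposition 1.** *For $a=1$ and $d\ge3$,*
$$z_{LRP}=\frac{p+d-2}{d},\qquad z_\theta=z_D^*=(1+\theta)p-\theta .$$
*The factor $(1+\theta)d$ in (12) is therefore best possible. The dual solution of Pan et al. has value $z_{LRP}$. If their construction is repeatedly applied to its own output, the value stays below $(p+d-2)/(d-1)$.*

**Proof.** With equal weights, each coverage row contributes $1/d$ and each convexity row contributes 0.

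Now give each nonempty column weight $1+\theta$ in its private row, weight $-\theta$ in the first shared row, and weight 0 elsewhere. Each private row contributes $1+\theta$, the first shared row contributes $-\theta$, and all other rows contribute 0. The total is $p+\theta(p-1)$. This is also the cost of selecting every nonempty column, so it is optimal.

Suppose that $\mu=0$ and that all $\lambda_i$ equal some $\tau\in[0,1/(d-1))$. Formula (53) of Pan et al. returns $v=0$ and
$$u_i=\tau+\frac{1-(d-1)\tau}{d}=\frac{1+\tau}{d}<\frac1{d-1}\qquad(i\in M).$$
The remaining claims follow by starting at $\tau=0$. □

### 6.2. Bounds above the linear programming optimum

**Proposition 2.** *Let $\theta=0$, let $a$ be an integer with $2\le a\le p$, and let every group be a single row. Then*
$$z_D^*\le\frac pa,\qquad z^I_{LRP}=\frac{p+d-2}{d},\qquad z_0^I=p,$$
*and $p$ is the optimal value of $(IP)$.*

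**Proof.** Giving each nonempty column the value $1/a$ covers every row at cost $p/a$. With binary copies and equal weights, each coverage row contributes $1/d$. Placing all weight on the private rows gives the bound $p$, which is the cost of selecting every nonempty column. □

For $a>d$ we have $z^I_{LRP}>z_D^*$. No feasible solution of $(D)$ then reaches the binary bound, so cuts cannot be dispensed with in Theorem 2. When $a$, $d$ and $p/d$ are large, the bound of that theorem exceeds both $z_D^*$ and $z^I_{LRP}$ by an arbitrarily large factor.

Groups can exceed $z_D^*$ for 0–1 matrices as well. Take three coverage rows with unit demands and unit penalties. Take three blocks, each containing an empty column and a column that covers a different pair of rows, all at cost zero. Then $z_D^*=0$. At zero multipliers, the group of the three coverage rows has value 1, because the total coverage of a binary solution is even.

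### 6.3. Covering integer programs

Suppose that $A\ge0$ and $b$ are integer, that $c\ge0$, and that $\overline c=0$. Let every block consist of an empty column of cost zero and one other column. Then $(IP)$ is a binary covering program with penalties. Let $z_{KN}$ be the value of its *knapsack closure*, obtained by adding to $(RMP)$ all inequalities that are valid for a single row with $x$ binary.

**Corollary 2.** *For these instances, Theorem 2 with $s=1$, $\theta=0$ and zero multipliers returns a bound between $(1-\varepsilon)z_{KN}$ and $z_{KN}$.*

**Proof.** The cuts (17) are valid for single rows, which gives the upper bound. Since $z_{LR}=0$, it remains to show that $z_0^I\ge z_{KN}$. By the minimax theorem,
$$z_0^I=\min\Big\{\sum_jc_j\max_{h:\,j\in S_h}y_j^h+\underline c^\top z\Big\},$$
where each row independently chooses a point in the convex hull of its binary solutions.

Take a minimizer. For the second column $j$ of each block, put $x_j=\max_hy_j^h$, and give the empty column the value $1-x_j$. The hull of a coverage row is closed under raising a coordinate of $y$ towards 1 and raising $t$ accordingly, which costs nothing. We obtain a point of the knapsack closure of cost $z_0^I$. □

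The knapsack closure includes all knapsack cover inequalities. The relaxation in Corollary 2 is thus at least as strong as that of Chekuri & Quanrud (2019), although their algorithm does not need small coefficients.

## 7. Conclusions

The construction of Pan et al. extends to real matrices and arbitrary weights. At admissible multipliers, and for fixed $\theta$ and $\varepsilon$, an additional logarithmic factor in the running time recovers a fraction $1-\varepsilon$ of the best gain over all $\theta$-weightings. For integer matrices with small entries, the same method handles binary subproblems and can pass the linear programming optimum.

Our results are worst-case guarantees, and we have not tested the procedure computationally. Its use in branch-and-cut-and-price would also require lifting the cuts (17) to columns that have not yet been generated, in a way that keeps pricing tractable.

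## References

Abbas, A., & Swoboda, P. (2022). FastDOG: Fast discrete optimization on GPU. In *Proceedings of CVPR*. arXiv:2111.10270.

Allen-Zhu, Z., & Orecchia, L. (2019). Nearly linear-time packing and covering LP solvers. *Mathematical Programming*, 175, 307–353.

Balas, E., & Zemel, E. (1980). An algorithm for large zero-one knapsack problems. *Operations Research*, 28, 1130–1154.

Baldacci, R., Christofides, N., & Mingozzi, A. (2008). An exact algorithm for the vehicle routing problem based on the set partitioning formulation with additional cuts. *Mathematical Programming*, 115, 351–385.

Baldacci, R., Mingozzi, A., & Roberti, R. (2011). New route relaxation and pricing strategies for the vehicle routing problem. *Operations Research*, 59, 1269–1283.

Boschetti, M. A., Mingozzi, A., & Ricciardelli, S. (2008). A dual ascent procedure for the set partitioning problem. *Discrete Optimization*, 5, 735–747.

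Chekuri, C., & Quanrud, K. (2019). On approximating (sparse) covering integer programs. In *Proceedings of SODA*.

Cslovjecsek, J., Eisenbrand, F., Hunkenschröder, C., Rohwedder, L., & Weismantel, R. (2021). Block-structured integer and linear programming in strongly polynomial and near linear time. In *Proceedings of SODA*. arXiv:2002.07745.

Eisenbrand, F., & Weismantel, R. (2020). Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16, Article 5.

Fleischer, L. (2004). A fast approximation scheme for fractional covering problems with variable upper bounds. In *Proceedings of SODA*.

Garg, N., & Könemann, J. (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37, 630–652.

Guignard, M., & Kim, S. (1987). Lagrangean decomposition: A model yielding stronger Lagrangean bounds. *Mathematical Programming*, 39, 215–228.

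Katz, M., & Domshlak, C. (2010). Optimal admissible composition of abstraction heuristics. *Artificial Intelligence*, 174, 767–798.

Lange, J.-H., & Swoboda, P. (2021). Efficient message passing for 0–1 ILPs with binary decision diagrams. In *Proceedings of ICML*. arXiv:2009.00481.

Megiddo, N., & Tamir, A. (1993). Linear time algorithms for some separable quadratic programming problems. *Operations Research Letters*, 13, 203–211.

Müller, D., Radke, K., & Vygen, J. (2011). Faster min–max resource sharing in theory and practice. *Mathematical Programming Computation*, 3, 1–35.

Nemirovski, A. S., & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pan, S., Wolfler Calvo, R., Akplogan, M., Létocart, L., & Touati, N. (2019). A dual ascent heuristic for obtaining a lower bound of the generalized set partitioning problem with convexity constraints. *Discrete Optimization*, 33, 146–168.

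Plotkin, S. A., Shmoys, D. B., & Tardos, É. (1995). Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20, 257–301.

Pommerening, F., Helmert, M., Röger, G., & Seipp, J. (2015). From non-negative to general operator cost partitioning. In *Proceedings of AAAI*.

*Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations* (2026). Preprint, arXiv:2612.15390.

Swoboda, P., Kuske, J., & Savchynskyy, B. (2017). A dual ascent framework for Lagrangean decomposition of combinatorial problems. In *Proceedings of CVPR*. arXiv:1612.05460.

Young, N. E. (2001). Sequential and parallel algorithms for mixed packing and covering. In *Proceedings of FOCS*.

Young, N. E. (2014). Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015.
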